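# On the exact scope of the Dennis-Moré condition for sequential quadratically-constrained methods, with an application to degenerate optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Fernández and Solodov extended sequential quadratically-constrained quadratic programming to variational problems and gave two Dennis-Moré conditions, one for each sign of a second-order condition. We determine at which solutions a Dennis-Moré characterization exists at all. Without any constraint qualification, we consider all sequences generated by their scheme that converge to a given Karush-Kuhn-Tucker pair and have bounded matrices in the constraint models. The condition projected onto the critical cone characterizes primal superlinear convergence in this class if and only if the Jacobian of the Lagrangian mapping is strictly semimonotone on that cone. Otherwise, a linearly and a superlinearly convergent sequence share their step directions and limiting matrix, so no test based on these data can work. For tests that also use the active sets of the subproblems, the exact requirement is a weaker nondegeneracy property, which covers both signs. We also find the exact requirement when constraint curvature is accurate along the steps and the multipliers are merely bounded and approach the multiplier set. At a local minimizer satisfying the Mangasarian-Fromovitz condition, it is quadratic growth. Under these two conditions and with Lipschitz Hessians, a secant version of the method converges superlinearly from sufficiently accurate initial data.

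**Keywords** Quadratically constrained quadratic programming · Variational problem · Dennis-Moré condition · Strictly semimonotone matrix · Error bound · Quadratic growth

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable and $g:\mathbb R^n\to\mathbb R^m$ twice continuously differentiable. The variational problem defined by $F$ and the constraints $g(x)\le0$ has the Karush-Kuhn-Tucker (KKT) system

$$\Psi(x,\mu):=F(x)+\sum_{i=1}^m\mu_ig_i'(x)=0,\quad g(x)\le0,\quad \mu\ge0,\quad\langle\mu,g(x)\rangle=0. \tag{1}$$

When $F=f'$, this is the KKT system of

$$\min f(x)\quad\text{s.t.}\quad g(x)\le0. \tag{2}$$

We fix a point $\bar x$ whose set $\Lambda$ of multipliers in (1) is nonempty.

Fernández and Solodov [10] studied the following iteration. Given $x^k$ and matrices $H_k$, $G_{i,k}$, find $x^{k+1}=x^k+d^k$ and $\mu^{k+1}\ge0$ such that

$$\Psi(x^k,\mu^{k+1})+M_kd^k=0,\qquad M_k:=H_k+\sum_{i=1}^m\mu_i^{k+1}G_{i,k}, \tag{3}$$

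and, for $i=1,\dots,m$,

$$\Gamma_{i,k}:=g_i(x^k)+\langle g_i'(x^k),d^k\rangle+\tfrac12\langle G_{i,k}d^k,d^k\rangle\le0,\qquad\mu_i^{k+1}\Gamma_{i,k}=0. \tag{4}$$

For problem (2), exact second derivatives give sequential quadratically-constrained quadratic programming (SQCQP), and $G_{i,k}=0$ gives quasi-Newton SQP.

Write $a_i=g_i'(\bar x)$, $B_i=g_i''(\bar x)$, $A(\mu)=\Psi_x'(\bar x,\mu)$ and $I=\{i\mid g_i(\bar x)=0\}$. The critical cone is

$$K=\{v\mid\langle F(\bar x),v\rangle=0,\ \langle a_i,v\rangle\le0\ \ \forall i\in I\}.$$

Put $w^k=(A(\mu^{k+1})-M_k)d^k$, and let $P_K$ be the projector onto $K$. The Dennis-Moré condition is

$$P_K[w^k]=o(\|d^k\|). \tag{5}$$

Suppose that $(x^k,\mu^k)\to(\bar x,\bar\mu)$ with $\bar\mu\in\Lambda$, and that the $G_{i,k}$ are bounded. Replacing $A(\mu^{k+1})$ by $A(\bar\mu)$ then does not affect (5). By [10, Theorem 3], (5) is necessary for superlinear convergence of $\{x^k\}$. Under the linear independence constraint qualification (LICQ), it is sufficient if

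$$\langle A(\bar\mu)v,v\rangle>0\quad\forall v\in K\setminus\{0\}. \tag{6}$$

That theorem also allows the opposite sign,

$$\langle A(\bar\mu)v,v\rangle<0\quad\forall v\in K\setminus\{0\}, \tag{7}$$

but the sufficient condition then changes to

$$P_K[-w^k]=o(\|d^k\|). \tag{8}$$

Under (7), therefore, the necessary and the sufficient conditions differ. This suggests our question: *at which solutions can superlinear convergence be characterized by a condition of Dennis-Moré type?*

The answer is a matrix class from linear complementarity theory. For sequences as above, (5) is necessary and sufficient exactly when $A(\bar\mu)$ is strictly semimonotone on $K$. When this property fails, the step directions and the limit of $M_k$ do not determine the rate (Theorem 3). In particular, the gap under (7) is unavoidable unless $K$ is a subspace. It can be closed by using the active sets of the subproblems, and Theorem 4 says exactly when this is possible. Section 3 treats accurate constraint curvature, where the dual sequence need not converge.

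Let us compare this with earlier work. The theorem of Dennis and Moré [7] was extended to constrained optimization by Boggs, Tolle and Wang [2], and Bonnans [3] removed strict complementarity. The closest result to ours is that of Fernández, Izmailov and Solodov [9], for problem (2) and a framework containing SQP and SQCQP. They removed constraint qualifications by showing that (6) implies an error bound with a projected residual. They also showed that noncriticality of $\bar\mu$ gives sufficiency if $K$ is replaced by a subspace containing it. Sarabi [14] extended these results to piecewise linear-quadratic composite problems. For generalized equations, Dontchev [8] gave a necessary condition and, under strong subregularity, a stronger sufficient one. Recently, Wu, Wang and Hu [16] took the projected error bound as a hypothesis, with (6) as the condition that guarantees it.

These works give assumptions under which a characterization holds. We find the assumptions that are also necessary, both for the characterization and for the error bound. Our positive results cover strongly regular solutions with an indefinite form on $K$ and, in Sect. 3, critical multipliers. The application in Sect. 3 uses the regularity assumptions of Anitescu [1], but evaluates no second derivatives after initialization.

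We use the following notation. Vector norms are Euclidean and matrix norms are Frobenius. For a closed convex cone $C$, its polar is $C^\circ$, so that $\|P_C[w]\|=\operatorname{dist}(w,C^\circ)$. Its normal cone at $v\in C$ is $N_C(v)$. We write $z^k=o(t_k)$ if $\|z^k\|\le\varepsilon_kt_k$ for large $k$, with $\varepsilon_k\to0$. We put $e^k=x^k-\bar x$.

The Mangasarian-Fromovitz constraint qualification (MFCQ) means that some $h$ satisfies $\langle a_i,h\rangle<0$ for all $i\in I$. Quadratic growth means that $f(x)\ge f(\bar x)+\sigma\|x-\bar x\|^2$ for some $\sigma>0$ and all feasible $x$ near $\bar x$. Section 3 uses the following known result.

**Theorem 1** ([4, Chap. 3]) *Let $F=f'$ and let MFCQ hold at $\bar x$. Then $\Lambda$ is compact. Put*

$$q(v)=\max_{\mu\in\Lambda}\langle A(\mu)v,v\rangle.$$

*If $\bar x$ is a local minimizer of (2), then $q\ge0$ on $K$. Quadratic growth holds at $\bar x$ if and only if $q>0$ on $K\setminus\{0\}$.*

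## 2 Exact conditions for a Dennis-Moré characterization

By a *run* we mean a sequence satisfying (3) and (4) such that $x^k\to\bar x$, the $G_{i,k}$ are bounded, and $\{\mu^k\}$ is bounded with all accumulation points in $\Lambda$. Nothing is required of $H_k$. It is a *$\bar\mu$-run* if $\mu^k\to\bar\mu$, and it is *superlinear* if $e^{k+1}=o(\|e^k\|)$. Its active sets are $J_k=\{i\mid\Gamma_{i,k}=0\}$.

For $v\in K$, define

$$I(v)=\{i\in I\mid\langle a_i,v\rangle=0\},\qquad K_v=\{u\in K\mid\langle a_i,u\rangle=0\ \ \forall i\in I(v)\}.$$

Thus $K_v$ is the smallest face of $K$ containing $v$.

**Definition 1** A matrix $A$ is *strictly semimonotone on $K$* if for every $v\in K\setminus\{0\}$ there is $u\in K_v$ with $\langle Av,u\rangle>0$. It is *facially nondegenerate on $K$* if for every such $v$ there is $u\in K_v$ with $\langle Av,u\rangle\ne0$.

For $K=\mathbb R^n_+$, the first property is classical strict semimonotonicity [6]: every nonzero $v\ge0$ has an index $j$ with $v_j>0$ and $(Av)_j>0$. The second says that all principal submatrices belong to the class $R_0$. If $K$ is a subspace, both say that $P_KA$ is nonsingular on $K$.

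For $\mu\in\Lambda$, let $I_+(\mu)=\{i\mid\mu_i>0\}$. In the definition of $K$, the equation $\langle F(\bar x),v\rangle=0$ can be replaced by $\langle a_i,v\rangle=0$, $i\in I_+(\mu)$. Hence $I_+(\mu)\subset I(v)$ for all $v\in K$. For $I_+(\mu)\subset J\subset I$, put

$$N(\mu,J)=\Big\{\sum_{i\in J}\eta_ia_i\ \Big|\ \eta_i\ge0\ \ \forall i\in J\setminus I_+(\mu)\Big\}.$$

Coefficient vectors $\eta$ are extended by zero outside $J$. By the Farkas lemma, $K^\circ=N(\mu,I)$ and $N_K(v)=N(\mu,I(v))$. Moreover, $K_v$ spans the subspace $\{u\mid\langle a_i,u\rangle=0\ \forall i\in I(v)\}$. It follows that

$$K_v^\circ=K^\circ-N_K(v),\qquad K_v^\perp=N_K(v)-N_K(v). \tag{9}$$

We shall need two Taylor expansions. If $x^k\to\bar x$ and $\{\mu^k\}$ is bounded, then

$$\Psi(x^k,\mu^{k+1})+A(\mu^{k+1})d^k=p^k+A(\mu^{k+1})e^{k+1}+o(\|e^k\|), \tag{10}$$

where $p^k:=\Psi(\bar x,\mu^{k+1})$. Expanding $g_i(x^{k+1})$ at $x^k$ and at $\bar x$ gives, for $i\in I$,

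$$\Gamma_{i,k}=\langle a_i,e^{k+1}\rangle+\tfrac12\langle B_ie^{k+1},e^{k+1}\rangle+\tfrac12\langle(G_{i,k}-B_i)d^k,d^k\rangle+o(\|e^k\|^2+\|e^{k+1}\|^2). \tag{11}$$

The first lemma describes the limiting behavior of runs.

**Lemma 1** *For any run, the following hold.*

(a) *For large $k$, $J_k\subset I$ and $p^k\in K^\circ\cap\operatorname{span}\{a_i\mid i\in J_k\}$. If the run is superlinear, then $w^k=p^k+o(\|d^k\|)$.*

(b) *If the run is not superlinear, there exist $\mu\in\Lambda$, a unit vector $v\in K$, and a subsequence along which $t_k:=\|e^{k+1}\|>0$ and*

$$\|e^k\|+\|d^k\|=O(t_k),\qquad e^{k+1}/t_k\to v,\qquad\mu^{k+1}\to\mu,$$

$$I_+(\mu)\subset J_k\subset I(v),\qquad p^k\in N_K(v),\qquad(w^k-p^k)/t_k\to A(\mu)v. \tag{12}$$

*Proof* Since $\Gamma_{i,k}\to g_i(\bar x)$, we have $J_k\subset I$ for large $k$. Every subsequence has a further subsequence on which $J_k=J$ is constant and $\mu^{k+1}\to\mu\in\Lambda$. As $\mu^{k+1}$ vanishes outside $J$, we get $I_+(\mu)\subset J$ and

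$$p^k=\sum_{i\in J}(\mu_i^{k+1}-\mu_i)a_i\in N(\mu,J). \tag{13}$$

So the first assertion of (a) cannot fail infinitely often. By (3), the left-hand side of (10) is $w^k$. For a superlinear run, $e^{k+1}=o(\|d^k\|)$ and $\|e^k\|=O(\|d^k\|)$, which completes (a).

If the run is not superlinear, then $\|e^{k+1}\|>\varepsilon\|e^k\|$ along a subsequence, for some $\varepsilon>0$. Refine it as above, and so that $e^{k+1}/t_k\to v$. Dividing (11) by $t_k$ gives $\langle a_i,v\rangle\le0$ for $i\in I$, with equality for $i\in J$. Hence $v\in K$ and $J\subset I(v)$. The rest of (12) follows from (13) and (10). □

This proof never uses that the point produced at step $k$ is the starting point of step $k+1$. The lemma therefore also holds for sequences of unrelated steps whose starting and end points tend to $\bar x$.

The second lemma constructs runs with prescribed limits. For $u\ne0$, let

$$S(z,u)=\frac{zu^\top+uz^\top}{\|u\|^2}-\frac{\langle z,u\rangle}{\|u\|^4}uu^\top.$$

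This matrix is symmetric and linear in $z$. It satisfies $S(z,u)u=z$, and $S(\alpha z,\alpha u)=S(z,u)$ for $\alpha\ne0$.

**Lemma 2** *Let $\mu\in\Lambda$, $A=A(\mu)$ and $\|v\|=1$. In each of the following cases there is a $\mu$-run with $x^k=\bar x+t_kv$, $t_k>0$, and*

$$M_k\to A+S(w,v),\qquad w^k/\|d^k\|\to w. \tag{14}$$

(a) *If $v\in K$ and $w\in Av+N_K(v)$, the run can be chosen with $t_{k+1}=t_k/2$ and $J_k=I(v)$.*

(b) *If $I_+(\mu)\subset J\subset I$ and $w\in N(\mu,J)$, it can be chosen with $t_{k+1}=t_k^3$ and $J_k=J$.*

*In both cases the matrices $G_{i,k}$ and $H_k-F'(\bar x)$ are symmetric.*

*Proof* We prescribe the points $x^k$, multipliers $\mu^{k+1}\ge0$, and values $\Gamma_{i,k}\le0$ complementary to them. We then fit the matrices. Let $Q_{i,k}$ be the value of the quadratic expression in (4) with $B_i$ in place of $G_{i,k}$. Set

$$G_{i,k}=B_i+\frac{2(\Gamma_{i,k}-Q_{i,k})}{\|d^k\|^2}\,\mathrm{Id},\qquad M_k=A-S\big(\Psi(x^k,\mu^{k+1})+Ad^k,\,d^k\big), \tag{15}$$

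and $H_k=M_k-\sum_i\mu_i^{k+1}G_{i,k}$. Then (3), (4) and the symmetry assertions hold. In what follows, $t_0>0$ is sufficiently small.

(a) Write $w-Av=\sum_i\eta_ia_i$ as an element of $N(\mu,I(v))$, and take $\mu^{k+1}=\mu+t_{k+1}\eta\ge0$. For $i\in I(v)$, (11) gives $Q_{i,k}=O(t_k^2)$, and we take $\Gamma_{i,k}=0$. For all other $i$ we have $Q_{i,k}<0$, and we take $\Gamma_{i,k}=Q_{i,k}$. Since $d^k=-t_{k+1}v$, the $G_{i,k}$ are bounded. By (10),

$$\Psi(x^k,\mu^{k+1})+Ad^k=t_{k+1}w+o(t_k).$$

Together with (15), this gives (14).

(b) Write $w=\sum_i\eta_ia_i$ as an element of $N(\mu,J)$, and take $\mu^{k+1}=\mu+t_k\eta$. Take $\Gamma_{i,k}=0$ on $J$, $\Gamma_{i,k}=-t_k^3$ on $I\setminus J$, and $\Gamma_{i,k}=Q_{i,k}<0$ outside $I$. By (11), $Q_{i,k}=o(t_k^2)$ for $i\in I$, so $G_{i,k}\to B_i$. Finally, $d^k=-t_kv+o(t_k)$ and $\Psi(x^k,\mu^{k+1})+Ad^k=t_kw+o(t_k)$, which gives (14). □

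We can now classify all conditions defined by projection onto a polyhedral cone.

**Theorem 2** *Let $\bar\mu\in\Lambda$, $A=A(\bar\mu)$, and let $C$ be a polyhedral convex cone. The condition*

$$P_C[w^k]=o(\|d^k\|) \tag{16}$$

*holds for every superlinear $\bar\mu$-run if and only if $C\subset K$. Every $\bar\mu$-run satisfying (16) is superlinear if and only if*

$$Av\notin C^\circ-N_K(v)\quad\forall v\in K\setminus\{0\}. \tag{17}$$

*Proof* If $C\subset K$, then $K^\circ\subset C^\circ$, and Lemma 1(a) gives (16) for superlinear runs. Otherwise there is $w\in K^\circ\setminus C^\circ$. Lemma 2(b), with $J=I$ and any unit $v$, then gives a superlinear run violating (16).

Suppose that a $\bar\mu$-run satisfies (16) and is not superlinear. Along the subsequence of Lemma 1(b), $\operatorname{dist}(w^k,C^\circ)=o(t_k)$. The cone $C^\circ-N_K(v)$ is polyhedral, hence closed, so it contains $Av$ by (12). Thus (17) fails.

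Conversely, if (17) fails at a unit vector $v$, there is $w\in C^\circ\cap(Av+N_K(v))$. The run of Lemma 2(a) satisfies (16) and converges linearly with ratio $1/2$. □

For $C=K-K$, condition (17) reads $0\notin Av+N_K(v)$ for nonzero $v\in K$, which is noncriticality of $\bar\mu$. Condition (8) corresponds to $C=-K$. It is sufficient exactly when every nonzero $v\in K$ admits $u\in K$ with $\langle Av,u\rangle<0$. In particular, it is sufficient under (7) without LICQ. It is necessary only if $K$ is a subspace.

To cover tests of other forms, call two $\bar\mu$-runs with nonzero steps *twins* if they have the same directions $d^k/\|d^k\|$ for all $k$ and their matrices $M_k$ converge to the same limit.

**Theorem 3** *Let $\bar\mu\in\Lambda$ and $A=A(\bar\mu)$. The following are equivalent.*

(a) *$A$ is strictly semimonotone on $K$.*

(b) *A $\bar\mu$-run is superlinear if and only if it satisfies (5).*

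(c) *Every twin of a superlinear $\bar\mu$-run is superlinear.*

(d) *There is $\kappa>0$ such that, for all $(x,\mu)$ near $(\bar x,\bar\mu)$,*

$$\|x-\bar x\|\le\kappa\big(\|P_K[\Psi(x,\mu)]\|+\|\min\{\mu,-g(x)\}\|\big). \tag{18}$$

*Proof* By (9), assertion (a) is (17) with $C=K$. So (a) and (b) are equivalent by Theorem 2. The vectors $w^k/\|d^k\|$ of two twins differ by $o(1)$, so (b) implies (c).

Suppose that (a) fails. Then there are a unit $v\in K$ and $w\in K^\circ\cap(Av+N_K(v))$. The two runs of Lemma 2, with $J=I$ in part (b), are twins, and exactly one is superlinear. Hence (c) fails.

For the same $v$ and $w$, take $\eta$ as in the proof of Lemma 2(a), and let $(x,\mu)=(\bar x+tv,\bar\mu+t\eta)$ with $t\downarrow0$. Then $\Psi(x,\mu)=tw+o(t)$ and $\min\{\mu,-g(x)\}=O(t^2)$. Since $P_K[w]=0$, (d) fails too.

It remains to show that (a) implies (d). If (d) fails, there are $(x^k,\mu^k)\to(\bar x,\bar\mu)$ for which both residuals in (18) are $o(t_k)$, where $t_k=\|x^k-\bar x\|>0$. We may assume that $(x^k-\bar x)/t_k\to v$.

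The second residual gives $\langle a_i,v\rangle\le0$ on $I$, with equality on $I_+(\bar\mu)$. Thus $v\in K$. For $i\notin I(v)$, the ratio $-g_i(x^k)/t_k$ is eventually bounded below by a positive number, so $\mu_i^k=o(t_k)$. Also $\bar\mu_i=0$ for these indices. Now

$$\Psi(x^k,\mu^k)=\sum_i(\mu_i^k-\bar\mu_i)a_i+t_kAv+o(t_k).$$

For every $u\in K_v$, we obtain

$$t_k\langle Av,u\rangle+o(t_k)=\langle\Psi(x^k,\mu^k),u\rangle\le\langle P_K[\Psi(x^k,\mu^k)],u\rangle=o(t_k).$$

Hence $Av\in K_v^\circ$, and (a) fails. □

We next relate strict semimonotonicity to the usual assumptions. Let $L=K\cap(-K)$, which equals $\{u\mid\langle a_i,u\rangle=0\ \forall i\in I\}$. For $K=\mathbb R^n_+$, part (b) below is the classical equivalence with strict copositivity [6].

**Proposition 1** *Let $\bar\mu\in\Lambda$ and $A=A(\bar\mu)$.*

(a) *If (6) holds, or if $(\bar x,\bar\mu)$ is a strongly regular solution of (1) in the sense of [13], then $A$ is strictly semimonotone on $K$.*

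(b) *A symmetric $A$ is strictly semimonotone on $K$ if and only if $\langle Av,v\rangle>0$ for all nonzero $v\in K$ with $Av\in L^\perp$. If also $\langle Av,v\rangle\ge0$ on $K$, this is equivalent to (6).*

(c) *Under (7), $A$ is strictly semimonotone on $K$ if and only if $K$ is a subspace.*

*Proof* (a) Under (6), take $u=v$. Strong regularity includes local uniqueness of solutions of the linearization of (1) under small perturbations. Suppose that $v\ne0$ and $w\in K^\circ\cap(Av+N_K(v))$. Write $w=\sum_i\eta_i'a_i$ and $w-Av=\sum_i\eta_ia_i$ as elements of $N(\bar\mu,I)$ and $N(\bar\mu,I(v))$. For small $t>0$, the linearized system with right-hand side $tw$ in its first equation has the two solutions $(\bar x,\bar\mu+t\eta')$ and $(\bar x+tv,\bar\mu+t\eta)$. This contradicts strong regularity.

(b) If $Av\in K_v^\circ$, then $Av\in L^\perp$ and $\langle Av,v\rangle\le0$. This proves the "if" part.

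Conversely, let $A$ be strictly semimonotone on $K$, and put $L'=\{v\mid Av\in L^\perp\}$. Since $K_v=L$ for $v\in L$, we have $L\cap L'=\{0\}$. Hence $\mathbb R^n=L\oplus L'$ and $K=L+K'$, where $K'=K\cap L'$. The vector $c=-\sum_{i\in I}a_i$ lies in $L^\perp\cap(-K^\circ)$, and $\langle c,\cdot\rangle>0$ on $K'\setminus\{0\}$.

If the asserted inequality fails, the minimum $\theta$ of $\langle Au,u\rangle$ on the compact set $\{u\in K'\mid\langle c,u\rangle=1\}$ is nonpositive. A minimizer $v$ also minimizes $\langle Au,u\rangle-\theta\langle c,u\rangle^2$ on $K'$. Therefore

$$\langle Av-\theta c,u-v\rangle\ge0$$

for all $u\in K'$. The same holds for all $u\in K$, because $Av-\theta c\in L^\perp$. So $\theta c\in K^\circ\cap(Av+N_K(v))$, a contradiction.

If the form is nonnegative on $K$, each of its zeros in $K$ minimizes it on $K$ and therefore lies in $L'$. This gives the last assertion.

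(c) If $K$ is a subspace, take $u=-v$. Otherwise $K$ has a face $L+\mathbb R_+r$ with $r\notin L$. By (7), $P_LA$ is nonsingular on $L$, so some $v\in r+L$ satisfies $Av\in L^\perp$. Then $K_v=L+\mathbb R_+v$, and (7) gives $Av\in K_v^\circ$. □

For example, $\left(\begin{smallmatrix}1&-3\\0&1\end{smallmatrix}\right)$ is strictly semimonotone on $\mathbb R_+^2$, but satisfies neither (6) nor (7).

Under LICQ, $K$ is a subspace exactly when strict complementarity holds. Thus, under LICQ and (7) without strict complementarity, (5) is never sufficient and (8) is never necessary. To obtain a characterization in this case, we use the active sets. Put

$$Z_k=\{u\mid\langle a_i,u\rangle=0\ \ \forall i\in J_k\}.$$

**Theorem 4** *Every superlinear run satisfies*

$$P_{Z_k}[w^k]=o(\|d^k\|). \tag{19}$$

*For $\bar\mu\in\Lambda$ and $A=A(\bar\mu)$, the following are equivalent.*

(a) *$A$ is facially nondegenerate on $K$.*

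(b) *Every $\bar\mu$-run satisfying (19) is superlinear.*

(c) *Every twin of a superlinear $\bar\mu$-run that has the same active sets is superlinear.*

*In particular, under either (6) or (7), condition (19) characterizes the superlinear $\bar\mu$-runs.*

*Proof* Necessity of (19) follows from Lemma 1(a). Suppose that a $\bar\mu$-run satisfies (19) and is not superlinear. Along the subsequence of Lemma 1(b), we have $K_v\subset Z_k$ and $p^k\in K_v^\perp$. Then (12) gives $Av\in K_v^\perp$. Hence (a) implies (b).

As in Theorem 3, (b) implies (c). If (a) fails, (9) gives a unit $v\in K$ and $w\in N_K(v)\cap(Av+N_K(v))$. The two runs of Lemma 2, with $J=I(v)$, then contradict (c).

For the last assertion, take $u=v$ in Definition 1. □

*Example 1* Monotonicity together with noncriticality is not enough for either characterization. Let $g(x)=-x$ and $F(x)=Ax$ on $\mathbb R^2$, with

$$A=\begin{pmatrix}0&1\\-1&1\end{pmatrix},\qquad H_k=\begin{pmatrix}0&2\\-2&1\end{pmatrix},\qquad G_{i,k}=0.$$

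Both matrices are monotone. The only solution of (1) is $(\bar x,\bar\mu)=(0,0)$, and $\bar\mu$ is noncritical. From $x^k=(t,0)$ with $t>0$, the subproblem has the solutions $x^{k+1}=(s,0)$, $0\le s\le t/2$. For each of them, $w^k=(0,s-t)$ and $P_K[w^k]=0$.

The solution closest to $x^k$ gives linear convergence with ratio $1/2$. For small $t$, the choice $s=t^2$ gives quadratic convergence, with the same matrices, directions and active sets.

## 3 Accurate constraint curvature

So far the matrices $G_{i,k}$ were only bounded. We now require that

$$\sum_{i=1}^m(\lambda_i-\lambda_i')\langle(G_{i,k}-B_i)d^k,d^k\rangle=o(\|d^k\|^2)\quad\forall\lambda,\lambda'\in\Lambda. \tag{20}$$

This amounts to $\dim\Lambda$ scalar conditions, and is void when the multiplier is unique. It holds whenever $(G_{i,k}-B_i)d^k=o(\|d^k\|)$ for all $i$, in particular for $G_{i,k}=g_i''(x^k)$.

Under (20), a direction $v$ has to be tested only against the multipliers in

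$$\Lambda(v)=\operatorname*{argmax}_{\mu\in\Lambda}\ \langle A(\mu)v,v\rangle.$$

This set is familiar from sensitivity analysis [4, 11]. It may be empty if $\Lambda$ is unbounded. The linear programming argument in the next proof is of the kind used in [11] to differentiate normal cone mappings.

**Theorem 5** *The following are equivalent.*

(a) *For every $v\in K\setminus\{0\}$ and every $\mu\in\Lambda(v)$, there is $u\in K_v$ with $\langle A(\mu)v,u\rangle>0$.*

(b) *A run satisfying (20) is superlinear if and only if it satisfies (5).*

*If (a) fails, some run with convergent multipliers and $G_{i,k}\to B_i$ satisfies (5) and has $\|e^{k+1}\|/\|e^k\|\to1/2$.*

*Proof* Necessity of (5) follows from Lemma 1(a). Suppose that a run satisfies (5) and (20) and is not superlinear. Take $v$, $\mu$ and the subsequence from Lemma 1(b). For $u\in K_v$, we have $\langle p^k,u\rangle=0$ and

$$\langle w^k,u\rangle\le\langle P_K[w^k],u\rangle=o(t_k).$$

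So $A(\mu)v\in K_v^\circ$ by (12).

Let $\lambda\in\Lambda$. Since $I_+(\mu)\subset J_k$,

$$\sum_{i\in I}(\lambda_i-\mu_i)\Gamma_{i,k}=\sum_{i\in I}\lambda_i\Gamma_{i,k}\le0.$$

Substitute (11). The linear terms cancel, because $\sum_i(\lambda_i-\mu_i)a_i=0$. The terms containing $G_{i,k}-B_i$ sum to $o(t_k^2)$ by (20). Dividing by $t_k^2$ and passing to the limit gives $\langle A(\lambda)v,v\rangle\le\langle A(\mu)v,v\rangle$. Hence $\mu\in\Lambda(v)$, and (a) fails.

Conversely, suppose that (a) fails. By (9), there are a unit $v\in K$, a multiplier $\mu\in\Lambda(v)$ and $p\in N_K(v)$ such that $w=A(\mu)v+p\in K^\circ$. All multipliers vanish outside $I(v)$. The optimality conditions of the linear program defining $\Lambda(v)$ therefore show that the system

$$r_i(\xi):=\langle a_i,\xi\rangle+\tfrac12\langle B_iv,v\rangle\le0\quad(i\in I(v)),\qquad r_i(\xi)=0\quad(i\in I_+(\mu))$$

has a solution.

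Since $p\in N(\mu,I(v))$, the function $\langle p,\cdot\rangle$ is bounded above on the solution set of this system. Let $\xi$ be a maximizer. The optimality conditions of this second linear program give

$$p=\sum_{i\in I(v)}\eta_ia_i,\qquad\eta_i\ge0\quad(i\notin I_+(\mu)),\qquad\eta_ir_i(\xi)=0\quad(i\in I(v)).$$

For small $t_0>0$, put

$$t_k=2^{-k}t_0,\qquad x^k=\bar x+t_kv+t_k^2\xi,\qquad\mu^{k+1}=\mu+t_{k+1}\eta.$$

Apply construction (15) with $\Gamma_{i,k}=t_{k+1}^2r_i(\xi)$ on $I(v)$ and $\Gamma_{i,k}=Q_{i,k}<0$ elsewhere. These values are nonpositive and complementary to $\mu^{k+1}\ge0$.

By (11), $Q_{i,k}-\Gamma_{i,k}=o(t_k^2)$, so $G_{i,k}\to B_i$ and (20) holds. As in Lemma 2(a), $w^k/\|d^k\|\to w\in K^\circ$. This run satisfies (5) and converges with ratio $1/2$. □

**Corollary 1** *Let $F=f'$, and let $\bar x$ be a local minimizer of (2) satisfying MFCQ. Then assertion (b) of Theorem 5 holds if and only if quadratic growth holds at $\bar x$.*

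*Proof* Under quadratic growth, Theorem 1 gives assertion (a) of Theorem 5 with $u=v$.

If quadratic growth fails, some nonzero $v\in K$ satisfies $q(v)=0=\min_Kq$. Taking directional derivatives of $q$ at $v$, we get

$$\max_{\mu\in\Lambda(v)}\langle A(\mu)v,u-v\rangle\ge0\quad\forall u\in K.$$

Apply the minimax theorem on the compact convex sets $\Lambda(v)$ and $\{u\in K\mid\|u-v\|\le1\}$. It gives $\mu\in\Lambda(v)$ with $-A(\mu)v\in N_K(v)\subset K_v^\perp$. So assertion (a) fails. □

*Example 2* Condition (20) cannot be dropped. Consider minimizing $x_2$ subject to $x_1^2-x_2\le0$ and $-x_2\le0$. MFCQ and quadratic growth hold at $\bar x=0$. Here $K=\mathbb R\times\{0\}$ and $\Lambda$ is the unit simplex. The multiplier $\bar\mu=(0,1)$ has $A(\bar\mu)=0$ and is critical. By Theorem 3, (5) alone is not sufficient for $\bar\mu$-runs. By Corollary 1, it is necessary and sufficient for all runs satisfying (20), including those whose multipliers tend to $\bar\mu$.

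We finish with a method that produces both (5) and (20). For problem (2), write $g_0=f$, $B_0=f''(\bar x)$ and $G_{0,k}=H_k$. Update each matrix by the Powell-symmetric-Broyden formula

$$G_{i,k+1}=G_{i,k}+S\big(g_i'(x^{k+1})-g_i'(x^k)-G_{i,k}d^k,\,d^k\big),\qquad i=0,\dots,m, \tag{21}$$

leaving it unchanged if $d^k=0$. Separate updating of Hessians is familiar from partitioned methods [12], and is used for a stochastic SQCQP method in [15]. The matrix estimate below is the bounded deterioration argument of [5].

**Theorem 6** *Let $F=f'$, let $f''$ and $g''$ be Lipschitz continuous near $\bar x$, and let MFCQ and quadratic growth hold at $\bar x$. There exist $\delta,\varepsilon>0$ with the following property. Suppose that $\|x^0-\bar x\|\le\varepsilon$, and that the matrices $G_{i,0}$ are symmetric with $\|G_{i,0}-B_i\|\le\varepsilon$, $i=0,\dots,m$. Then, with the updates (21), system (3)–(4) has a solution with $\|d^k\|\le\delta$ at every iteration. For every choice of such solutions, $\{x^k\}$ converges superlinearly to $\bar x$.*

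*Proof* Consider any sequence of steps with bounded matrices whose starting and end points tend to $\bar x$. The multipliers eventually vanish outside $I$. Multiplying (3) by the MFCQ direction $h$ shows that they are bounded. Passing to the limit in (3) shows that their accumulation points lie in $\Lambda$.

We first claim that there is $\delta_0>0$ such that a step from $x$ to $y$, with matrices $G_0,\dots,G_m$, satisfies

$$\|y-\bar x\|\le\tfrac12\|x-\bar x\| \tag{22}$$

whenever $\|x-\bar x\|$, $\|y-\bar x\|$ and all $\|G_i-B_i\|$ are at most $\delta_0$. Otherwise there is a sequence of unrelated steps violating (22) for which these quantities tend to zero. It satisfies (5) and (20). Lemma 1(b) and the first half of the proof of Theorem 5 apply to it, and show that assertion (a) of that theorem fails. This contradicts Corollary 1. We take $\delta_0$ so small that all $g_i''$ have a common Lipschitz constant $\ell$ on the ball of radius $\delta_0$ around $\bar x$.

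Next we prove solvability. For symmetric matrices, (3)–(4) is the KKT system of a quadratically constrained quadratic program. When $x=\bar x$ and $G_i=B_i$, this program has the same constraint values and the same first and second derivatives at $\bar x$ as (2). By Theorem 1, $\bar x$ is its unique minimizer in some closed ball around $\bar x$. The points $\bar x+sh$ are strictly feasible for it for all small $s>0$.

Each of these points remains feasible for nearby data. Hence, as $(x,G_i)\to(\bar x,B_i)$, minimizers over the ball exist and tend to $\bar x$. They are eventually interior to the ball and satisfy MFCQ, so they are KKT points. Thus there is $\delta_1\in(0,\delta_0]$ such that a solution with $\|y-\bar x\|\le\delta_0$ exists whenever $\|x-\bar x\|$ and all $\|G_i-B_i\|$ are at most $\delta_1$.

Choose $\delta=\delta_0/2$ and $\varepsilon\le\delta_0/3$ with $(1+6\ell)\varepsilon\le\delta_1$. Suppose that $\|e^k\|\le2^{-k}\varepsilon$ and $\|G_{i,k}-B_i\|\le\delta_1$ for all $i$. By (22), a solution with $\|d^k\|\le3\varepsilon/2\le\delta$ exists. Every solution with $\|d^k\|\le\delta$ has $\|e^{k+1}\|\le\delta_0$, and hence $\|e^{k+1}\|\le\|e^k\|/2$. If $d^k=0$, this forces all later iterates to equal $\bar x$. We may therefore assume that $d^k\ne0$.

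Fix $i$, and put $E_k=G_{i,k}-B_i$ and $\theta_k=\|E_kd^k\|/\|d^k\|$. Let $\Pi_k$ be the projector onto the orthogonal complement of $d^k$. Then (21) reads

$$E_{k+1}=\Pi_kE_k\Pi_k+S(z^k,d^k),\qquad z^k=g_i'(x^{k+1})-g_i'(x^k)-B_id^k,$$

where $\|z^k\|\le\ell\|e^k\|\|d^k\|$. Consequently,

$$\|E_{k+1}\|\le\big(\|E_k\|^2-\theta_k^2\big)^{1/2}+3\ell\|e^k\|. \tag{23}$$

By induction, $\|e^k\|\le2^{-k}\varepsilon$ and $\|E_k\|\le(1+6\ell)\varepsilon$ for all $k$. So the sequence is well defined and is a run.

Squaring (23) and summing over $k$ gives $\sum_k\theta_k^2<\infty$. Hence $(G_{i,k}-B_i)d^k=o(\|d^k\|)$ for $i=0,\dots,m$. As the multipliers are bounded, (5) and (20) follow. Corollary 1 completes the proof. □

## 4 Concluding remarks

For the scheme (3)–(4) with bounded constraint matrices and a convergent primal-dual sequence, strict semimonotonicity on the critical cone is the exact assumption behind the projected Dennis-Moré theorem. It is also equivalent to the projected error bound. Facial nondegeneracy plays the same role for tests that use the active sets. With accurate constraint curvature, only the multipliers in $\Lambda(v)$ matter in a direction $v$, and at a local minimizer satisfying MFCQ the requirement reduces to quadratic growth.

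The negative statements range over all matrices admitted by the scheme. Smaller classes, such as uniformly positive definite matrices, may allow weaker assumptions. Also, Theorems 2–5 concern sequences that are known to converge. We have proved solvability of the subproblems and local convergence only for optimization problems.
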